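\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}
\title{A short proof of a corrected equilibrium theorem for a two-player
stopping game with asymmetric information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a nonzero-sum stopping game in discrete time with a finite
horizon and integrable payoffs. Player 1 is better informed than Player 2,
has priority in case of a tie, and weakly prefers stopping at any given time
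to being stopped at that time. A theorem of Jacobovic (arXiv:2112.06527)
asserts that a certain recursion then produces a pure-strategy Nash
equilibrium. For the recursion as printed, this is false, even in a
deterministic game with two dates. We make three local corrections to the
recursion, show that none of them can be omitted, and prove the theorem for
the corrected recursion under exactly the original assumptions. The proof
rests on one observation: an earlier deadline never delays Player 1. We also
give a short proof of the other theorem of that paper, on the best response
of Player 2, which needs no correction.
\end{abstract}

\section{Introduction}
\subsection{Stopping games}
In the games introduced by Dynkin \cite{Dynkin}, each of two players selects
a stopping time, and the payoffs depend on when the first stop occurs and on
who makes it. For nonzero-sum games in continuous time with a common
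filtration, Hamad\`ene and Zhang \cite{HZ} obtained an equilibrium as the
limit of two nonincreasing sequences of best responses, computed in
alternation. They assume that $X^i\le Y^i$, where Player $i$ receives $X^i$
for ending the game and $Y^i$ when the opponent ends it. Monotone iteration
of best responses is an older idea; see, e.g., Topkis \cite{Topkis}.

\subsection{Asymmetric information}
Mamer \cite{Mamer} and Ohtsubo \cite{Ohtsubo} allowed different filtrations
under monotonicity conditions on the payoffs. The work closest to ours is
that of Jacobovic \cite{J}, where the filtrations are nested, the informed
Player 1 has priority, and the only order condition is $X^1\ge Y^1$. It
contains two theorems. Theorem 1 says that Player 2 gains nothing from being
told whether Player 1 has stopped. Theorem 2, the main result, says that a
variant of the Hamad\`ene--Zhang recursion yields an equilibrium
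$(\tau^*,\theta^*)$. Its proof combines Theorem 1, lemmas carried over from
\cite{HZ}, a comparison of two limiting stopping times, and a perturbation of
the payoffs. All our statements about \cite{J} refer to its arXiv text.

\subsection{The current work}
Theorem 2 of \cite{J} cannot be proved verbatim, since Example \ref{ex}
below refutes it. The lemmas of \cite{HZ} do not carry over: the inequality
between $X^1$ and $Y^1$ is reversed in \cite{J}, and the players update
simultaneously. We therefore correct the recursion. Two of the corrections
make it respect the priority of Player 1, and the third enforces a
monotonicity that \cite{J} claims. The assumptions, the starting point, the
response rule of Player 2 and the formulas for $\tau^*$ and $\theta^*$ all
remain those of \cite{J}. We know of no earlier correction or alternative
proof.

After the correction, the theorem reduces to a pathwise inequality, which
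says that in the limit no response of Player 2 precedes the stop of Player 1.
No lemma of \cite{HZ} or \cite{J} and no perturbation is needed. The only
result we quote is the solution of the one-player optimal stopping problem.
Our proof of Theorem 1 uses a classical device from the theory of enlarged
filtrations \cite[XX.75]{DMM}, which we justify directly. Related reductions
of stopping problems in continuous time appear in Aksamit \textit{et al.}
\cite{ALR} and in Choulli and Alsheyab \cite{CA}.

Section \ref{sec:main} presents the game, the recursion and the results,
together with the proof of the equilibrium theorem. The supporting statements
are proved in Section \ref{sec:proofs}.

\section{Game description and the main results}\label{sec:main}
Fix an integer $T\ge1$ and filtrations $\F=(\cF_t)_{t=0}^T$ and
$\G=(\cG_t)_{t=0}^T$ on $(\Omega,\cF,P)$, with $\cG_t\subseteq\cF_t$. For a
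filtration $\mathbb H$, write $\cT_t(\mathbb H)$ for its stopping times with
values in $\{t,\dots,T\}$, and put $\cT(\mathbb H)\equiv\cT_0(\mathbb H)$.
Relations between random variables are meant almost surely, and
$\inf\emptyset=\infty$.

The processes $X^1,Y^1$ are $\F$-adapted, the processes $X^2,Y^2$ are
$\G$-adapted, and all four are integrable. Put
\[
R_1(s,u)\equiv X^1_s\one{s\le u}+Y^1_u\one{s>u},\qquad
R_2(s,u)\equiv X^2_u\one{u<s}+Y^2_s\one{s\le u},
\]
and $J_i(\tau,\nu)\equiv ER_i(\tau,\nu)$ for $\tau,\nu\in\cT(\F)$. The
strategy set of Player 1 is $\cT(\F)$, that of Player 2 is $\cT(\G)$, and
Player $i$ maximizes $J_i$.

\begin{definition}
A pure-strategy Nash equilibrium is a pair
$(\tau,\nu)\in\cT(\F)\times\cT(\G)$ in which $\tau$ maximizes
$J_1(\cdot,\nu)$ over $\cT(\F)$ and $\nu$ maximizes $J_2(\tau,\cdot)$ over
$\cT(\G)$.
\end{definition}

The hypothesis of the equilibrium theorem is
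\begin{equation}\label{eq:cond}
X^1_t\ge Y^1_t,\qquad 0\le t\le T.
\end{equation}
We use it in the form
\begin{equation}\label{eq:cut}
R_1(s,u)\le X^1_{s\wedge u},\quad\text{with equality when } s\le u.
\end{equation}

We also use the following standard fact \cite[Theorem 1.2]{PS}.
\begin{itemize}
\item[(S)] Let $(Z_t)_{t=0}^T$ be integrable and adapted to
$\mathbb H=(\mathcal H_t)$, and let
$S_t\equiv\esssup_{\rho\in\cT_t(\mathbb H)}E[Z_\rho|\mathcal H_t]$ be its
Snell envelope. Then $\rho_t\equiv\min\{s\ge t:S_s=Z_s\}$ belongs to
$\cT_t(\mathbb H)$, and $S_t=E[Z_{\rho_t}|\mathcal H_t]$.
\end{itemize}

\subsection{The best response of Player 2}
Given $\tau\in\cT(\F)$, let $\G^\tau$ be the filtration
$\cG^\tau_t\equiv\cG_t\vee\sigma(\one{\tau\le s}:s\le t)$, and let
\[
S^\tau_t\equiv\esssup_{\nu\in\cT_t(\G^\tau)}E[R_2(\tau,\nu)|\cG^\tau_t].
\]
If $P(\tau>t)>0$, put $Q_t\equiv P(\,\cdot\,|\tau>t)$ and
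\[
V^\tau_t\equiv\esssup_{\nu\in\cT_t(\G)}E_{Q_t}[R_2(\tau,\nu)|\cG_t].
\]
This determines $V^\tau_t$ only $Q_t$-a.s., and any $\cG_t$-measurable
version may be used. If $P(\tau>t)=0$, put $V^\tau_t\equiv\infty$. Finally,
define
\[
\theta(\tau)\equiv\inf\{t\ge0:V^\tau_t=X^2_t\}\wedge T\in\cT(\G).
\]
The next result is Theorem 1 of \cite{J}, together with the consequence that
we need. It does not assume \eqref{eq:cond}.

\begin{theorem}\label{thm:response}
For every $\tau\in\cT(\F)$ and $0\le t\le T$, some $\hat\nu_t\in\cT_t(\G)$
satisfies
\begin{equation}\label{eq:response}
E[R_2(\tau,\hat\nu_t)|\cG^\tau_t]=S^\tau_t=
\begin{cases}
Y^2_\tau&\text{on }\{\tau\le t\},\\
V^\tau_t&\text{on }\{\tau>t\}.
\end{cases}
\end{equation}
Moreover, $\theta(\tau)$ maximizes $J_2(\tau,\cdot)$ over $\cT(\G)$.
\end{theorem}
See Subsection \ref{sub:response} for the proof.

\subsection{Recursive construction}
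The recursion of \cite{J} starts from $\tau_1=\nu_1=T$. Given
$(\tau_n,\nu_n)$, let $W^{1,n}$ be the $\F$-Snell envelope of
\begin{equation}\label{eq:oldU}
U^n_t\equiv X^1_t\one{t<\nu_n}
+\bigl(X^1_T\one{\nu_n=T}+Y^1_{\nu_n}\one{\nu_n<T}\bigr)\one{t\ge\nu_n}.
\end{equation}
Set $\tilde\tau_{n+1}\equiv\inf\{t\ge0:W^{1,n}_t=X^1_t\}\wedge\nu_n$ and
$\theta_{n+1}\equiv\theta(\tau_n)$, and then
\begin{equation}\label{eq:old}
\tau_{n+1}\equiv
\begin{cases}\tilde\tau_{n+1},&\tilde\tau_{n+1}<\nu_n,\\
\tau_n,&\text{otherwise},\end{cases}
\qquad
\nu_{n+1}\equiv
\begin{cases}\theta_{n+1},&\theta_{n+1}<\tau_n,\\
\nu_n,&\text{otherwise}.\end{cases}
\end{equation}
(In \cite{J} the second update is written with
$\inf\{t:S^{\tau_n}_t=X^2_t\}\wedge\tau_n$. This equals
$\theta_{n+1}\wedge\tau_n$ by \eqref{eq:response}, so the update is the
same.) The proposed equilibrium is
\begin{equation}\label{eq:limit}
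\tau^*\equiv\lim_{n\to\infty}\tau_n,\qquad
\theta^*\equiv\inf_{n\ge2}\theta_n.
\end{equation}

\begin{example}[Theorem 2 of \cite{J} fails as printed]\label{ex}
Take $T=1$ and the deterministic payoffs $X^1=(1,2)$, $X^2=(1,0)$ and
$Y^1=Y^2=0$, which satisfy \eqref{eq:cond} strictly. Then $\tau_2=1$ and
$\nu_2=\theta(1)=0$. When $\nu_n=0$, the test $\tilde\tau_{n+1}<\nu_n$ cannot
succeed. Hence $\tau_n=1$ and $\theta_n=\nu_n=0$ for all $n\ge2$, so that
$(\tau^*,\theta^*)=(1,0)$. This is not an equilibrium, because
$J_1(1,0)=0<1=J_1(0,0)$. The same inequality refutes part 2 of Proposition 1
in \cite{J}, on which the proof there relies.
\end{example}

We make the following corrections.
\begin{itemize}
\item[(a)] In \eqref{eq:oldU}, a tie $t=\nu_n<T$ pays $X^1_t$, as it does in
the game. Thus $U^n_t=R_1(t,\nu_n)$.
\item[(b)] In \eqref{eq:old}, the test $\tilde\tau_{n+1}<\nu_n$ becomes
$\tilde\tau_{n+1}\le\nu_n$. Thus $\tau_{n+1}=\tilde\tau_{n+1}$.
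\item[(c)] In \eqref{eq:old}, $\nu_{n+1}$ is capped at $\nu_n$.
\end{itemize}
For $\nu\in\cT(\F)$, write
\[
W^\nu_t\equiv\esssup_{\tau\in\cT_t(\F)}E[R_1(\tau,\nu)|\cF_t],\qquad
b(\nu)\equiv\inf\{t\ge0:W^\nu_t=X^1_t\}\wedge\nu.
\]
The corrected recursion is then $\tau_1=\nu_1=T$ and
\begin{equation}\label{eq:new}
\tau_{n+1}\equiv b(\nu_n),\quad
\theta_{n+1}\equiv\theta(\tau_n),\quad
\nu_{n+1}\equiv
\begin{cases}\theta_{n+1}\wedge\nu_n,&\theta_{n+1}<\tau_n,\\
\nu_n,&\text{otherwise}.\end{cases}
\end{equation}
By induction, $\tau_n,\nu_n\in\cT(\F)$ for all $n$, since
\[
\{\nu_{n+1}\le t\}=\{\nu_n\le t\}\cup
\bigcup_{s\le t}\{\theta_{n+1}=s<\tau_n\}\in\cF_t.
\]
The following proposition, proved in Subsection \ref{sub:needed}, serves only
to justify the corrections. The equilibrium theorem does not depend on it.

\begin{proposition}\label{prop:needed}
If only two of the corrections \textup{(a), (b), (c)} are made, then there is
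a game satisfying \eqref{eq:cond} in which \eqref{eq:limit} is not a
pure-strategy Nash equilibrium.
\end{proposition}

\subsection{Equilibrium result}
\begin{theorem}\label{thm:main}
Assume \eqref{eq:cond}. Then the sequences $(\tau_n)$ and $(\nu_n)$ of the
corrected recursion \eqref{eq:new} are nonincreasing, and the pair
$(\tau^*,\theta^*)$ in \eqref{eq:limit} is a pure-strategy Nash equilibrium.
\end{theorem}

By \eqref{eq:cut}, the stopping time of Player 2 is merely a deadline for
Player 1. This is the idea behind the next lemma, which is proved in
Subsection \ref{sub:deadline}.

\begin{lemma}\label{lem:deadline}
Assume \eqref{eq:cond} and let $\nu,\nu'\in\cT(\F)$. Then $b(\nu)$ maximizes
$J_1(\cdot,\nu)$ over $\cT(\F)$, and $\nu'\le\nu$ implies $b(\nu')\le b(\nu)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The sequence $(\nu_n)$ is nonincreasing by definition. By Lemma
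\ref{lem:deadline} and $\tau_1=T$, so is $(\tau_n)$. Being countable infima
of stopping times, $\tau^*\in\cT(\F)$ and $\theta^*\in\cT(\G)$. We claim that
\begin{equation}\label{eq:sandwich}
\tau^*\le\theta^*\le\nu_n,\qquad n\ge1.
\end{equation}
Indeed, on each path and for each $n$, either $\theta_{n+1}\ge\tau_n$ or
$\theta_{n+1}\ge\nu_{n+1}\ge\tau_{n+2}$. In both cases
$\theta_{n+1}\ge\tau^*$, which gives the first inequality. The second holds
because on each path $\nu_n$ equals one of $T,\theta_2,\dots,\theta_n$.

Time is discrete, so on almost every path $\tau_n=\tau^*\le\theta_{n+1}$ for
all large $n$. All payoffs are bounded in absolute value by the integrable
variable $\sum_{i,t}(|X^i_t|+|Y^i_t|)$, and hence dominated convergence gives
the limits below. For $\nu\in\cT(\G)$, Theorem \ref{thm:response} yields
\[
J_2(\tau^*,\nu)=\lim_n J_2(\tau_n,\nu)\le\lim_n J_2(\tau_n,\theta_{n+1})
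=EY^2_{\tau^*}=J_2(\tau^*,\theta^*).
\]
For $\tau\in\cT(\F)$, \eqref{eq:cut}, \eqref{eq:sandwich} and Lemma
\ref{lem:deadline} yield
\begin{align*}
J_1(\tau,\theta^*)&\le EX^1_{\tau\wedge\theta^*}
=J_1(\tau\wedge\theta^*,\nu_n)\le J_1(\tau_{n+1},\nu_n)\\
&=EX^1_{\tau_{n+1}}\longrightarrow EX^1_{\tau^*}=J_1(\tau^*,\theta^*).
\qedhere
\end{align*}
\end{proof}

\begin{remark}
The proof uses nothing about $\theta_{n+1}$ except that it is a best response
to $\tau_n$ in $\cT(\G)$. The theorem therefore holds for every selection of
such responses, whether or not $(\theta_n)$ converges.
\end{remark}

\begin{remark}
Under \eqref{eq:cond} the pair $(0,0)$ is always an equilibrium, so the
content of Theorem \ref{thm:main} lies in the recursion rather than in
existence. The recursion need not end at $(0,0)$; see Subsection
\ref{sub:needed}.
\end{remark}

\section{Proofs of Theorem \ref{thm:response} and the auxiliary results}
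\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:response}}\label{sub:response}
Put $Z_s\equiv R_2(\tau,s)$. This process is $\G^\tau$-adapted, its Snell
envelope is $S^\tau$, and $Z_s=Z_{s\wedge\tau}$. The indicators
$\one{\tau\le u}$, $u\le s$, vanish on $\{\tau>s\}$, so $\cG^\tau_s$ and
$\cG_s$ have the same trace on this event. Consequently, every
$\cG^\tau_s$-measurable random variable agrees on $\{\tau>s\}$ with a
$\cG_s$-measurable one.

Choose a $\G$-adapted process $\bar S$ with $\bar S_s=S^\tau_s$ on
$\{\tau>s\}$, and set
\[
\hat\nu_t\equiv\inf\{s\ge t:\bar S_s=X^2_s\}\wedge T\in\cT_t(\G).
\]
For $s<\tau$, the conditions $\bar S_s=X^2_s$ and $S^\tau_s=Z_s$ coincide.
Hence $\hat\nu_t\wedge\tau=\rho_t\wedge\tau$, where $\rho_t$ is the optimal
time in (S). It follows that $Z_{\hat\nu_t}=Z_{\rho_t}$, which proves the
first equality in \eqref{eq:response}.

On $\{\tau\le t\}$ we have $Z_\nu=Y^2_\tau$ for every $\nu\ge t$, so
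$S^\tau_t=Y^2_\tau$ there. Now suppose that $P(\tau>t)>0$. For
$\nu\in\cT_t(\G)$,
\[
E_{Q_t}[Z_\nu|\cG_t]=E_{Q_t}[Z_\nu|\cG^\tau_t]=E[Z_\nu|\cG^\tau_t]
\le S^\tau_t,\qquad Q_t\text{-a.s.}
\]
The first equality holds because the two $\sigma$-fields agree up to
$Q_t$-null sets, and the second because $\{\tau>t\}\in\cG^\tau_t$. The bound
is attained at $\nu=\hat\nu_t$. Thus $V^\tau_t=S^\tau_t$ on $\{\tau>t\}$,
which completes \eqref{eq:response}.

In particular, $\bar S=V^\tau$ is an admissible choice, and it gives
$\hat\nu_0=\theta(\tau)$. Therefore
$J_2(\tau,\theta(\tau))=ES^\tau_0\ge J_2(\tau,\nu)$ for all
$\nu\in\cT(\G)$. \qed

\subsection{Proof of Lemma \ref{lem:deadline}}\label{sub:deadline}
We have $R_1(t,\nu)=X^1_t$ on $\{t\le\nu\}$, and \eqref{eq:cut} gives
$W^\nu_t=X^1_t$ on $\{t=\nu\}$. So $b(\nu)$ is the first time at which
$W^\nu_t=R_1(t,\nu)$, and it is optimal by (S).

Let $\nu'\le\nu$ and $\tau\in\cT_t(\F)$, and put
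$\tau'\equiv(\tau\wedge\nu')\vee t\in\cT_t(\F)$. On the event
$\{t\le\nu'\}\in\cF_t$, \eqref{eq:cut} gives
$R_1(\tau,\nu')\le X^1_{\tau'}=R_1(\tau',\nu)$. Hence
\[
X^1_t\le W^{\nu'}_t\le W^\nu_t\qquad\text{on }\{t\le\nu'\}.
\]
On $\{b(\nu)=t<\nu'\}$ the outer terms are equal, and so $b(\nu')\le t$. On
$\{b(\nu)\ge\nu'\}$ we have $b(\nu')\le\nu'\le b(\nu)$. \qed

\subsection{Proof of Proposition \ref{prop:needed}}\label{sub:needed}
\emph{Without} (a). Take $T=2$ and the deterministic payoffs $X^1=(1,2,3)$,
$X^2=(-1,1,0)$ and $Y^1=Y^2=0$. Here $\theta(2)=1$ and
$\theta(1)=\theta(0)=2$. Thus $\theta^*=1$ and $\nu_n=1$ for all $n\ge2$. For
these $n$, \eqref{eq:oldU} gives $U^n=(1,0,0)$, so $\tau^*=0$. But
$J_1(0,1)=1<2=J_1(1,1)$. (With (a), $U^n=(1,2,0)$ and the recursion ends at
the equilibrium $(1,1)$.)

\medskip\noindent
\emph{Without} (b). The computation in Example \ref{ex} is unaffected by (a)
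and (c).

\medskip\noindent
\emph{Without} (c). Let $T=2$ and let $\xi$ be uniform on $\{0,1\}$. Take
$\G$ and $\cF_0$ trivial, $\cF_1=\cF_2=\sigma(\xi)$, and
\[
X^1=(0,4-2\xi,3),\quad Y^1=0,\quad X^2=(2,1,0),\quad Y^2=(0,5,0).
\]
Then $\tau_2=1+\xi$, $\nu_2=\theta_2=0$ and $\tau_3=0$. Against $\tau_2$,
stopping at $0,1,2$ gives Player 2 the expected payoffs $2,3,5/2$,
respectively. So $\theta_3=1$, and \eqref{eq:old} gives $\nu_3=\xi$. This
exceeds $\nu_2$ with positive probability and is not an $\F$-stopping time.

Suppose that the formulas are nevertheless applied further. Since
$W^\xi_0\ge ER_1(1,\xi)=1>X^1_0$, we get $b(\xi)=\xi$. Also $\theta(0)=2$,
and $\theta(\xi)=2$ because $V^\xi=(5,\infty,\infty)$. Hence
$\tau_n=\nu_n=\xi$ for all $n\ge4$, and $\tau^*=\xi$ is not a strategy of
Player 1. \qed

\end{document}
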